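# On the Hereditary Minimax Property of Independence Systems

Claude

*Autonomous unpublished manuscript*

ABSTRACT

A family of independence systems has the *minimax property* if the weight-splitting formula of the Matroid Intersection Theorem is valid for it. We call the property *hereditary* if it persists when each system is replaced by a direct sum of its own minors, as it does for two matroids. We prove that a family of any number of arbitrary independence systems has the hereditary minimax property if and only if the edge directions of its polytopes form no *frustrated cycle*. For matroids this means that their components form a hypergraph without odd cycles, which can be tested in polynomial time. For two systems the condition is strictly weaker than total unimodularity of the edge directions. When it holds, an optimal common independent set and an optimal integer splitting can be found in polynomial time from weighted rank oracles.

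## 1. Introduction

The maximum weight of a common independent set of two matroids is given by a minimax formula (Edmonds [6], see also Frank [8]). Faragó [7] wrote down this formula for any number of independence systems and asked for further families in which it holds.

Some families satisfy it for an accidental reason. Three copies of the rank-one uniform matroid on three elements do, but if each copy is allowed to ignore a different element, we get the stable sets of a triangle and the formula fails. Edmonds' theorem is more robust: we may take unrelated minors in the two matroids, and direct sums of them, and it remains true. Which families share this robustness? We answer this question by excluding a single type of cycle.

The closest earlier result is the unimodularity theorem of Danilov and Koshevoy [5] and of Baldwin and Klemperer [1]. It implies that two lattice polytopes have an integral intersection if their edge directions together form a totally unimodular matrix. Our theorem shows that for independence systems only a very special kind of subdeterminant matters, and it covers any number of systems. It also contains Edmonds' theorem and Chvátal's theorem on clique cutsets [3]. The idea of obtaining hereditary integrality by excluding odd cycles comes from the theory of balanced and of restricted unimodular matrices (see [4], [13], [15]).

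Only the definition of the minimax property is taken from [7]. The parity criterion proposed there is not used.

## 2. Definitions, problem statement

Let $\mathcal F_1,\dots,\mathcal F_m$ be independence systems on a set $S$ of cardinality $n$. Sets are identified with their characteristic vectors. Let $P_i$ be the convex hull of $\mathcal F_i$, and put

$$r_i(x)=\max\{x(A):A\in\mathcal F_i\}\qquad(x\in\mathbb Z^n).$$

The family has the *minimax property* if for every $w\in\mathbb Z_+^n$

$$\max\{w(A):A\in\mathcal F_1\cap\dots\cap\mathcal F_m\}=\min\Big\{\sum_i r_i(x_i):x_i\in\mathbb Z_+^n,\ \sum_i x_i=w\Big\}.\tag{1}$$

Put $P=P_1\cap\dots\cap P_m$. The number $\max\{wx:x\in P\}$ always lies between the two sides of (1). Both $P$ and the convex hull of the common independent sets are closed downwards in $\mathbb R^n_+$, so they are determined by their maxima for $w\in\mathbb Z^n_+$. Hence the minimax property implies that $P$ has integral vertices.

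A *circuit* of an independence system $\mathcal F$ is a minimal dependent set. An element is *free* if it lies in no circuit. A *minor* of $\mathcal F$ on $T\subseteq S$ is a system

$$\{X\subseteq T:X\cup C\in\mathcal F\},$$

where $C\in\mathcal F$ is disjoint from $T$. Its polytope is, up to translation, a face of the polytope of $\mathcal F$.

A *dissection* of $\mathcal F$ is obtained by choosing disjoint sets $T_1,\dots,T_s\subseteq S$, taking the direct sum of minors of $\mathcal F$ on these sets, and making the remaining elements free. Every system is a dissection of itself, and a dissection of a matroid is a matroid.

**Definition.** *A family has the* hereditary minimax property *if $(\mathcal F'_1,\dots,\mathcal F'_m)$ has the minimax property whenever each $\mathcal F_i'$ is a dissection of $\mathcal F_i$.*

To describe the obstruction, call $u=A-B\in\{0,\pm1\}^n$ an *exchange* of $\mathcal F_i$ if $A$ and $B$ are adjacent vertices of $P_i$. An edge of a product of polytopes moves in one factor only. Therefore an exchange whose support has at least two elements involves no free element.

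**Definition.** *A* frustrated cycle *consists of distinct elements $a_1,\dots,a_k$ $(k\ge2,\ a_{k+1}=a_1)$ and exchanges $u_j$ of $\mathcal F_{i_j}$ $(j=1,\dots,k)$ such that*

(i) *$u_j$ and $u_l$ have disjoint supports whenever $j\ne l$ and $i_j=i_l$;*

(ii) $\displaystyle\prod_{j=1}^k u_j(a_j)\,u_j(a_{j+1})=-1.$

By (ii), the support of $u_j$ contains $a_j$ and $a_{j+1}$. By (i), consecutive exchanges then belong to different systems. In particular, $k$ is even if $m=2$.

## 3. Results

**Theorem 1.** *A family of independence systems has the hereditary minimax property if and only if it has no frustrated cycle.*

**Proof.** Suppose first that there is a frustrated cycle, with $u_j=A_j-B_j$. Let $T_j$ be the support of $u_j$, and let $\mathcal G_j$ be the minor of $\mathcal F_{i_j}$ on $T_j$ defined by $C=A_j\cap B_j$. The sets $A_j\setminus B_j$ and $B_j\setminus A_j$ partition $T_j$, and they span an edge $E_j$ of the polytope of $\mathcal G_j$.

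By (i), the minors $\mathcal G_j$ with $i_j=i$ define a dissection $\mathcal F_i'$ of $\mathcal F_i$. Let $P'$ be the intersection of the polytopes of these $m$ dissections. The points of $P'$ whose restriction to each $T_j$ lies on $E_j$ form a face of $P'$. This face is nonempty, as it contains $(\frac12,\dots,\frac12)$. On it we have

$$x(a_{j+1})=x(a_j)\qquad\text{or}\qquad x(a_{j+1})=1-x(a_j),$$

according as $u_j(a_j)u_j(a_{j+1})$ is $1$ or $-1$. By (ii), the second case occurs an odd number of times, so $x(a_1)=\frac12$ on the whole face. Thus $P'$ has a fractional vertex, and $(\mathcal F_1',\dots,\mathcal F_m')$ lacks the minimax property.

Now suppose that there is no frustrated cycle. An exchange of a dissection of $\mathcal F_i$ with at least two nonzero entries is an exchange of $\mathcal F_i$. So no family of dissections has a frustrated cycle either, and it is enough to prove (1) for the given family.

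As in Lagrangian decomposition, we give each system its own copy of $S$. Put $I=\{1,\dots,m\}\times S$ and

$$Q_0=P_1\times\dots\times P_m\subseteq\mathbb R^I.$$

An exchange of $\mathcal F_i$ is regarded as a vector supported in $\{i\}\times S$. The pairs $\{(1,a),(i,a)\}$ with $i\ge 2$ and $a\in S$ are called *links*. List them as $\{p_t,q_t\}$, $t=1,\dots,N$, and identify the copies one link at a time:

$$Q_t=\{x\in Q_{t-1}:x(p_t)=x(q_t)\}.$$

Then $Q_N=\{(x,\dots,x):x\in P\}$.

Call a vector $d\in\{0,\pm 1\}^I$ *$t$-connected* if it is a sum of exchanges with pairwise disjoint supports in $I$, and the following graph on the support of $d$ is connected: two points are adjacent if they lie in the support of the same summand, or if they form one of the first $t$ links.

**Claim.** *For every $t$, the vertices of $Q_t$ are 0–1 vectors, and $y-x$ is $t$-connected whenever $x,y$ are adjacent vertices of $Q_t$.*

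For $t=0$ this holds because $y-x$ is a single exchange. Assume it for $t-1$. Write $Q=Q_{t-1}$, $p=p_t$, $q=q_t$ and $\ell(x)=x(p)-x(q)$. We proceed in three steps.

*Step 1. No edge $[x,y]$ of $Q$ has $\ell(x)=1$ and $\ell(y)=-1$.*

Otherwise $d=y-x$ satisfies $d(p)d(q)=-1$. Take a shortest path from $p$ to $q$ in the graph of the $(t-1)$-connected vector $d$. Close it to a cycle $Z$ by the link $\{p,q\}$. Call the edges of $Z$ that are not links its *moves*.

A shortest path meets the support of a summand in at most two points, which are consecutive. Hence different moves belong to different summands, and no two moves share a point.

The vector $d$ takes equal values at the two ends of each of the first $t-1$ links, since $x,y\in Q$. Therefore the product of $d(p')d(q')$ over all moves $p'q'$ equals $d(p)d(q)=-1$. In particular there is a move.

The moves cut $Z$ into nonempty runs of links. Each run consists of copies of one element $a$ and passes through $(1,a)$, so different runs belong to different elements. The two ends of a move are copies of different elements, so there are at least two runs. The elements of the runs and the summands of the moves now form a frustrated cycle, a contradiction.

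*Step 2. The vertices of $Q_t$ are vertices of $Q$.*

Any other vertex would be the point where an edge of $Q$ crosses the hyperplane $\ell=0$. As $\ell$ takes only the values $0,\pm1$ on the vertices of $Q$, Step 1 excludes this.

*Step 3. If $[x,y]$ is an edge of $Q_t$, then $y-x$ is $t$-connected.*

Let $G$ be the face of $Q$ that contains the midpoint of $[x,y]$ in its relative interior. Then $G\cap Q_t$ is a face of $Q_t$ with the same point in its relative interior. So $G\cap Q_t=[x,y]$, and $\dim G\le2$. If $G=[x,y]$, the induction hypothesis applies.

Otherwise $G$ is a polygon and $[x,y]$ is a diagonal of it. A polygon with 0–1 vertices projects injectively onto two of the coordinates, so it is a triangle or a parallelogram. Thus $G$ is a parallelogram, and

$$y-x=d'+d'',$$

where $[x,x+d']$ and $[x,x+d'']$ are edges of $Q$. All four vertices are 0–1 vectors, so $d'$ and $d''$ have disjoint supports.

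The function $\ell$ vanishes at $x$ and $y$ but not on all of $G$, whence $\ell(d')=-\ell(d'')\neq0$. Consequently one of the two supports contains $p$ and the other contains $q$. Both $d'$ and $d''$ are $(t-1)$-connected, and the link $\{p,q\}$ joins their graphs. This proves the Claim.

It remains to split the weights. For $c\in\mathbb Z^I$ put $\mu_t(c)=\max\{cx:x\in Q_t\}$. Fix $t\ge1$ and keep the above notation. For $j=0,\pm1$, let $M_j$ be the maximum of $cx$ over the vertices of $Q_{t-1}$ with $\ell(x)=j$, or $-\infty$ if there is none.

By Step 2, $M_0=\mu_t(c)$, and this is finite since $0\in Q_t$. The midpoint of two vertices with $\ell=1$ and $\ell=-1$ lies in $Q_t$, so $M_1+M_{-1}\le2M_0$. Hence there is an integer $\lambda$ with

$$M_{-1}-M_0\le\lambda\le M_0-M_1.\tag{2}$$

For this $\lambda$, with $e_p,e_q$ denoting unit vectors,

$$\mu_{t-1}\big(c+\lambda(e_p-e_q)\big)=\max\{M_{-1}-\lambda,\ M_0,\ M_1+\lambda\}=\mu_t(c).\tag{3}$$

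Start with $c=(w,0,\dots,0)$. By the Claim, $\mu_N(c)$ is the left-hand side of (1). Apply (3) for $t=N,N-1,\dots,1$. Each application transfers weight between two copies of the same element. So we arrive at integer vectors $y_1,\dots,y_m$ with

$$\sum_i y_i=w,\qquad \sum_i r_i(y_i)=\mu_N(w,0,\dots,0).$$

Let $y_i^+$ be the positive part of $y_i$. As $\sum_i y_i^+\ge w$, there are integer vectors $0\le x_i\le y_i^+$ with sum $w$. They satisfy $r_i(x_i)\le r_i(y_i^+)=r_i(y_i)$, and (1) follows. ■

We now make the condition explicit for matroids. The *components* of a matroid are the classes of the equivalence relation "equal or contained in a common circuit". An *odd cycle* of a hypergraph is a sequence $a_1,X_1,\dots,a_k,X_k$ of distinct elements and distinct members, with $k\geq3$ odd and $a_j,a_{j+1}\in X_j$. Members with different indices count as distinct, even if they are equal as sets.

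**Corollary 1.** (a) *A family of matroids has the hereditary minimax property if and only if the hypergraph formed by the components of all its members has no odd cycle.*

(b) *Let $S_1,\dots,S_m\subseteq S$. The minimax property holds for all families of matroids in which the circuits of $\mathcal F_i$ lie in $S_i$ if and only if the hypergraph $(S_1,\dots,S_m)$ has no odd cycle.*

**Proof.** Two independent sets of a matroid are adjacent if and only if they differ in a single element, or they are $A$ and $A-a+b$ with $A+b$ dependent [13, Ch. 40]. So the exchanges with at least two nonzero entries are the vectors $e_a-e_b$, where $a\ne b$ lie in a common circuit. Condition (ii) then says that $k$ is odd.

In either hypergraph, a frustrated cycle gives a closed trail of length $2k$ in the bipartite incidence graph. This trail decomposes into cycles. One of them has length $2\pmod 4$, and it is an odd cycle of the hypergraph. By Theorem 1, the condition is sufficient in both parts.

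Conversely, in (a) an odd cycle gives a frustrated cycle with $u_j=e_{a_j}-e_{a_{j+1}}$, because the components of one matroid are disjoint.

In (b), given an odd cycle, let the matroid belonging to $X_j$ have the single circuit $\{a_j,a_{j+1}\}$, and let the other matroids have no circuits. Take $w=\{a_1,\dots,a_k\}$. The left-hand side of (1) is $(k-1)/2$. The right-hand side is at least $k/2$, since $w/2\in P$. ■

For $m=2$ there is no odd cycle, and we recover Edmonds' theorem. For another example, take a bipartite graph, and for each edge $e=uv$ a new set $Z_e$. Put an arbitrary matroid on $Z_e\cup\{u,v\}$ and another one on $Z_e$, all other elements being free. By (b), the resulting family has the minimax property.

Corollary 1 can also be derived by uncrossing from Commoner's sufficient condition for total unimodularity [4], although we have not seen it stated.

**Corollary 2.** *If the exchanges of $\mathcal F_1$ and $\mathcal F_2$ are the columns of a totally unimodular matrix, then $(\mathcal F_1,\mathcal F_2)$ has the hereditary minimax property.*

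**Proof.** In a frustrated cycle of two systems, $k$ is even. By (i), $a_j$ lies in the supports of $u_{j-1}$ and $u_j$ only. So the matrix $(u_l(a_j))$ has determinant

$$\prod_j u_j(a_j)-\prod_j u_j(a_{j+1}),$$

which is $\pm2$ by (ii). ■

**Corollary 3.** *Let $\mathcal F_i$ consist of the stable sets of a graph $G_i$ on $S$. The hereditary minimax property fails if and only if there are distinct vertices $a_1,\dots,a_k$ $(k\ge2)$ and induced $a_j$–$a_{j+1}$ paths in graphs $G_{i_j}$ such that paths taken from the same graph are vertex-disjoint and the total length is odd.*

**Proof.** Stable sets $A$ and $B$ are adjacent if and only if $A\triangle B$ induces a connected subgraph [3]. Hence every induced path is the support of an exchange with alternating signs. Conversely, if $a$ and $b$ lie in the support of an exchange $u$, then a shortest $a$–$b$ path inside the support is induced, and $u(a)u(b)=(-1)^{\text{length}}$. Apply Theorem 1. ■

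When there are no such paths, the stable set polytope of $G_1\cup\dots\cup G_m$ is the intersection of those of the $G_i$. The graphs themselves need not be perfect. For two graphs glued along a clique, all the $a_j$ would lie in the clique, so we would have an even number of paths of length one. This gives Chvátal's theorem on clique cutsets.

Corollary 3 also shows that the hypothesis of Corollary 2 is not necessary. If $G_1=G_2$ is the star with centre $c$ and leaves $1,2,3$, there is no closed walk of odd length. Yet the exchanges $e_c$ and $e_i+e_j-e_c$ $(1\le i<j\le 3)$ have determinant $\pm2$.

Next we ask which intersection theorems can be stated in terms of pairs of elements alone. Borrowing the terminology of Gale and Politof [10], call distinct elements $a,b$ *complements* in $\mathcal F$ if $u(a)u(b)=1$ for some exchange $u$. Call them *substitutes* if $u(a)u(b)=-1$ for some exchange $u$.

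Let $\Sigma$ be a signed graph on a set $T$, where a pair may be joined by edges of both signs. A family on any set $S\supseteq T$ *obeys* $\Sigma$ if two conditions hold:

- each element of $S\setminus T$ is free in all members but at most one;
- two elements of $T$ that are complements (substitutes) in some member are joined by a positive (negative) edge of $\Sigma$.

The sign of a path or cycle is the product of the signs of its edges. A signed graph is *balanced* if all its cycles are positive, and *antibalanced* if it becomes balanced when all signs are reversed.

**Theorem 2.** (a) *Every pair of independence systems obeying $\Sigma$ has the minimax property if and only if each block of $\Sigma$ is balanced or antibalanced.*

(b) *For any $m\ge3$, every family of $m$ systems obeying $\Sigma$ has the minimax property if and only if $\Sigma$ is balanced.*

**Proof.** Each element of a frustrated cycle is non-free in two members, so it belongs to $T$. Hence a frustrated cycle gives a negative cycle of $\Sigma$, of even length if $m=2$. If $\Sigma$ has no such cycle, Theorem 1 applies.

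Conversely, take a negative cycle of $\Sigma$, of even length if $m=2$. Colour its edges with $m$ colours so that consecutive edges differ. Subdivide each positive edge by a new element, and let $\mathcal F_i$ consist of the stable sets of the graph of colour $i$. This graph is a disjoint union of paths, and the family obeys $\Sigma$. The subdivided cycle has odd length, and the vector equal to $\frac12$ on it and $0$ elsewhere lies in $P$. So (1) fails. This proves (b).

For (a), it remains to show that a block has no negative even cycle exactly when it is balanced or antibalanced. One direction is clear. For the other, a bipartite block without negative even cycles is balanced, so let the block contain an odd cycle $C$. Reversing all signs does not affect even cycles, so we may assume that $C$ is positive.

Build the block from $C$ by adding ears. Suppose that the current subgraph $H$ is balanced. By Harary's theorem [12], there is a function $s:V(H)\to\{\pm1\}$ such that each edge $ab$ has sign $s(a)s(b)$. Let the next ear have ends $a\ne b$. As $H$ is 2-connected, it contains two disjoint paths from $\{a,b\}$ to $C$, and hence $a$–$b$ paths of both parities. One of these forms an even cycle with the ear. That cycle is positive, so the ear has sign $s(a)s(b)$ and $s$ extends to it. Thus the block is balanced. ■

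So there are just two kinds of blocks. The all-negative complete graph is antibalanced and corresponds to matroid intersection. With some elements complemented, it corresponds to the substitutes and complements of Sun and Yang [14]. The all-positive one is balanced and corresponds to Frank's discrete separation theorem [9]. Only balanced blocks admit a third system.

Now we turn to algorithms. Faragó [7] considered the computation of the optimal value. In the hereditary case, optimal solutions to both sides of (1) can be found as well.

**Theorem 3.** (a) *Suppose that the family has no frustrated cycle and that each $r_i$ is given by an oracle. Then a maximum weight common independent set and an optimal splitting in (1) can be found in polynomial time.*

(b) *For matroids given by independence oracles, the hereditary minimax property can be decided in polynomial time.*

**Proof.** (a) The oracle for $r_i$ allows us to optimize over $P_i$, reading off an optimal set from perturbed weights. By the polynomial equivalence of optimization and separation [11], we can separate over each $P_i$. Hence we can separate and optimize over each $Q_t$ and over its faces obtained by fixing coordinates. An optimal vertex of $Q_N$ gives the required set.

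The numbers $M_0,M_1,M_{-1}$ are optima over $Q_t$ and over two such faces of $Q_{t-1}$. Choose $\lambda$ in (2) with the least absolute value. Then $|\lambda|\le\|c\|_1$, so $\|c\|_1$ at most triples in each of the $N=(m-1)n$ applications of (3). All numbers therefore have polynomial length.

(b) The components of a matroid are the connected components of the hypergraph of its fundamental circuits with respect to any basis, so they can be computed. By Corollary 1, it remains to test whether all cycles of a bipartite graph have length divisible by four. Yannakakis [15] gave a linear-time algorithm for this. ■

## 4. Concluding remarks

The proof of the Claim does not use that the systems are closed under taking subsets. It therefore shows that the intersection of arbitrary 0–1 polytopes has only integral vertices whenever their edge directions form no frustrated cycle.

Theorem 1 characterizes the hereditary property only. As the example in the Introduction shows, a family with a frustrated cycle may still satisfy (1).

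Theorem 3(b) does not extend to graphs unless P = NP. If $G_2$ has the single edge $ab$, then by Corollary 3 the hereditary property fails exactly when $G_1$ has an induced $a$–$b$ path of even length. Deciding whether two vertices are joined by an induced path of prescribed parity is NP-complete (Bienstock [2]).

Finally, Theorem 3(a) relies on the ellipsoid method, while the Claim describes each edge of $P$ as a connected union of exchanges, much like an augmenting path. It remains open whether this description leads to a combinatorial algorithm.
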